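# No Crowd Required: Approximate Nash Equilibrium in Repeated Karma Auctions of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In a karma auction, users bid an artificial currency for a scarce resource, and the winners' payments are shared among all users. Berriaud et al. (AAMAS 2025) showed that a pacing strategy is an approximate Nash equilibrium of this repeated game when the numbers of users and of parallel auctions both tend to infinity, under a monotonicity assumption and a hitting time assumption. We propose *adaptive quantile bidding*, which needs no large population, neither assumption, and no knowledge of the valuation distributions. Consider a single auction with $N\ge2$ equally endowed users and $\gamma$ winners, repeated $T$ times. For arbitrary valuation distributions, the strategy a) converges to an explicit cost when all users adopt it, and this cost is first-best for identical users; b) keeps its followers solvent with high probability under any unilateral deviation; and c) limits the gain from deviating to $O(\sqrt{\gamma\log(NT)/T})$ per time step. The results extend to parallel auctions with posted prices and a common matching distribution. We also show that pacing itself is not an approximate equilibrium for two users.

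## 1 Introduction

When charging money for a public resource is unacceptable, access can be rationed by an artificial currency. In *karma mechanisms*, users who obtain the resource pay, and users who yield it are compensated, so the currency circulates indefinitely [8]. Such a mechanism is useful only if users can be advised how to bid. The advice should not depend on distributions that nobody knows, and no user should benefit from ignoring it.

Berriaud, Elokda, Jalota, Frazzoli, Pavone and Dörfler [2] formalized this goal: find a learning strategy for which the average gain from a unilateral deviation vanishes as the horizon $T$ grows. Building on Balseiro and Gur [1], they proposed *adaptive karma pacing*, denoted by $K$. Their main theorem [2, Theorem 4.3] reaches the goal in a limit where the population $N$ grows and is spread over a growing number $M$ of parallel auctions. It assumes that the expected karma losses are strongly monotone, and that the pacing multipliers stay within their bounds for almost the whole horizon. For a fixed population, and in particular in their basic model of one auction, their bound does not tend to zero.

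A small population presents two obstacles. A losing bidder can raise the price and thereby its own compensation. It can also hoard karma until its opponents can no longer afford their intended bids.

### 1.1 Contribution

We reach the goal of [2] for every population size. For one auction, the mechanism and the feedback to the agents are exactly those of [2]. For equal endowments, the two results compare as follows.

| | [2, Theorem 4.3] | Theorem 4.3 below |
|---|---|---|
| Population | $N,M\to\infty$ | any $N\ge2$ and $M\ge1$ |
| Valuations | bounded positive densities | any distributions on $[0,1]$ |
| Monotonicity | assumed | not needed |
| Control of hitting time | assumed | proved |
| Bound for one auction | does not vanish | $O(\sqrt{\gamma\log(NT)/T})$ |
| Bound when $M\gamma/N$ is constant | at best of order $\sqrt N\,T^{-1/3}+\gamma/\sqrt N$ | $O(\sqrt{N\log(NT)/T})$ |

For $M\ge2$ we require posted clearing prices and a matching distribution common to all agents, which [2] does not. For $M=1$ both requirements hold automatically.

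Under our strategy, each agent ranks its valuation among its own past valuations and converts the rank into a bid through a common, publicly updated curve. The analysis rests on three observations.

- If all agents comply, the allocation does not depend on the curve. The curve can therefore be adjusted to deter deviations at no cost.
- The clearing price gives an unbiased estimate of what a deviator would pay under every candidate curve. The deviator never has to be identified.
- A no-regret choice of curves turns the deviator's single budget constraint into one constraint per quantile. It also prevents hoarding, because the candidates include curves close to zero.

Section 2 describes the model, Section 3 derives the strategy, Section 4 states its guarantees, and Section 5 discusses them. Related work and all proofs are in the appendix.

## 2 Problem Setup

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The projection on an interval is $P_{[a,b]}$, and $\mathrm{Bin}(n,x)$ is a binomial random variable. Logarithms are natural.

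### 2.2 Setting

There are $N\ge2$ agents, $T\ge2$ time steps and $M\ge1$ auctions per step, each with capacity $\gamma\in[N-1]$. At time $t$, agent $i$ draws a private valuation $v_{i,t}\in[0,1]$ from an arbitrary distribution $\mathcal V_i$. It is assigned to an auction $m_{i,t}$ drawn from a distribution $\pi$ on $[M]$. All draws are independent. The basic model of [2] is the case $M=1$.

Agent $i$ holds $k_{i,t}$ karma and bids $b_{i,t}\in[0,k_{i,t}]$. In auction $m$, the $\gamma$ highest bidders win, with ties broken by any fixed rule. Each winner pays the $(\gamma+1)$-th highest bid $p_{m,t}$. If there are at most $\gamma$ bidders, they all win and $p_{m,t}=0$. Let $x_{i,t}\in\{0,1\}$ indicate a win and let $z_{i,t}$ be the payment. Budgets evolve as
$$k_{i,t+1}=k_{i,t}-z_{i,t}+g_t,\qquad g_t=\frac\gamma N\sum_{m}p_{m,t}.$$
We call $z_{i,t}-g_t$ the *net payment*. Karma is conserved and budgets are nonnegative, so
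$$\sum_{i}(z_{i,t}-g_t)=0,\qquad \sum_{t}(z_{i,t}-g_t)\le k_{i,1}.\tag{1}$$
Winning saves a fraction $\Delta\in(0,1]$ of the agent's cost. Under a strategy profile $\boldsymbol\beta$, agent $i$ has expected total cost
$$\mathcal C_i^{\boldsymbol\beta}=\mathbb E\sum_{t=1}^T v_{i,t}(1-\Delta x_{i,t}).$$

**Information.** The parameters $N,M,\gamma,\pi,T$ are public, as is a number $\underline k\in(0,\min_ik_{i,1}]$. Each agent observes its own valuations, payments and budgets. For $M=1$ these reveal the price, which equals $\frac N\gamma(k_{i,t+1}-k_{i,t}+z_{i,t})$. For $M\ge2$ we assume that prices are posted after each step.

We allow a larger class $\mathcal B$ of deviations than the equilibrium definition in [2]. A deviator may randomize. It may know all distributions, its own entire sequence of valuations, its current auction, and all past bids, assignments and budgets. Its *deviation gain* is
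$$\varepsilon_i(\boldsymbol\beta)=\frac1T\Big(\mathcal C_i^{\boldsymbol\beta}-\inf_{\tilde\beta_i\in\mathcal B}\mathcal C_i^{\tilde\beta_i,\boldsymbol\beta_{-i}}\Big).$$
As in [2, Equation (4)], a sequence of profiles indexed by $T$ is an *approximate Nash equilibrium* if $\varepsilon_i\to0$ for every $i$ as $T\to\infty$.

Throughout, we set
$$L=\log(NT),\qquad \Gamma=\min\{M\gamma,N-1\}.$$
Note that $L\ge1$ and $\sqrt{TL}\ge1.6$, and that $\Gamma=\gamma$ for a single auction.

## 3 Derivation of Adaptive Quantile Bidding

This section defines the strategy. The two identities that motivate it are proved in Lemma B.2.

**Benchmark Cost.** We measure ranks on a logarithmic scale: a *score* $u$ corresponds to the upper quantile $e^{-u}$. Call a time step *symmetric* if the agents have independent $\mathrm{Exp}(1)$ scores and all bid the same strictly increasing function of their score. In such a step, an agent with score $u\in[0,\infty]$ in auction $m$ wins with probability
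$$W_m(u)=\mathbb P[\mathrm{Bin}(N-1,\pi_me^{-u})<\gamma].$$
For independent $m\sim\pi$ and $u\sim\mathrm{Exp}(1)$, and for $\theta\in[0,1]$, let
$$A(\theta)=\mathbb E\big[W_m(u)\mathbf 1\{e^{-u}<\theta\}\big]=\frac1N\sum_{m=1}^M\mathbb E\min\{\gamma,\mathrm{Bin}(N,\pi_m\theta)\}.\tag{2}$$
The two expressions agree because $N$ times either one is the expected number of winners with score above $-\log\theta$. With $\theta_i(y)=\mathbb P[v_{i,t}>y]$, define
$$S_i=\int_0^1A(\theta_i(y))\,dy,\qquad \Psi_i=\mathbb E[v_{i,t}]-\Delta S_i.$$
By (2), $\Psi_i$ is the first-best cost per agent and per step in a population of $N$ copies of agent $i$.

**Curves that Charge for High Reports.** Fix a threshold $a\ge0$. The curve $f(u)=\min\{1,e^{N(u-a)}\}$ solves $f-f'/N=\mathbf 1\{u>a\}$ for $u\neq a$. Suppose that the others bid a mixture of such curves, and that one agent bids as if its score were $r$. Up to a constant, its expected net payment is the same mixture of the charges
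$$(W_m(r)-W_m(a))^+.\tag{3}$$
We will see that an agent can beat the cost $\Psi_i$ only by making the average of (3) exceed its truthful value for some $a$. The population should therefore move weight to that threshold.

**Reading the Charges from Prices.** Let $U_{m,t}$ be the score at which the current curve equals $p_{m,t}$, or zero if there is no such score. Define
$$X_t(a)=\gamma\sum_m\left((U_{m,t}-a)^+-\int_a^\infty\mathbb P[\mathrm{Bin}(N,\pi_me^{-u})>\gamma]\,du\right).\tag{4}$$
This statistic has mean zero in a symmetric step. If one agent deviates, its mean is exactly the excess of that agent's charge (3) over the truthful value, whoever the agent is.

**Adaptive Quantile Bidding.** The strategy, denoted by $Q$, runs multiplicative weights on the thresholds with rewards $X_t(a)$. It uses the factor $\psi(x)=1+x+x^2/2$, which is at least $1/2$.

> **Algorithm 1: Adaptive Quantile Bidding $Q$**
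>
> **Input:** Bid scale $\sigma=\dfrac{\underline k}{10\sqrt{TL}}$ and step size $\eta=\dfrac12\sqrt{\dfrac{L}{\Gamma T}}$.
>
> **Initialize:** Probability density $w_1(a)=e^{-a}$ on $[0,\infty)$.
>
> **For** $t=1,\dots,T$:
>
> 1. Observe $v_{i,t}$ and draw $\xi_{i,t}$ uniformly from $(0,1)$. Set $u_{i,t}=-\log q_{i,t}$, where
> $$q_{i,t}=\frac{\#\{s\le t:v_{i,s}>v_{i,t}\}+\xi_{i,t}\,\#\{s\le t:v_{i,s}=v_{i,t}\}}{t}.$$
> 2. Bid $\min\{f_t(u_{i,t}),k_{i,t}\}$, where
> $$f_t(u)=\sigma\int_0^\infty\min\{1,e^{N(u-a)}\}\,w_t(a)\,da.$$
> 3. For each $m$, set $U_{m,t}=f_t^{-1}(p_{m,t})$ if $f_t(0)<p_{m,t}<\sigma$, and $U_{m,t}=0$ otherwise.
> 4. Let $w_{t+1}$ be the probability density proportional to $w_t(a)\,\psi(\eta X_t(a))$.

The density $w_t$ depends only on past prices, so all followers of $Q$ use the same curve. Each $X_t$ is bounded and continuous in $a$, so $w_t$ is positive and continuous. Differentiation gives
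$$f_t'(u)=\sigma N\int_u^\infty e^{N(u-a)}w_t(a)\,da>0,\qquad f_t(u)-\frac{f_t'(u)}N=\sigma\int_0^uw_t(a)\,da.\tag{5}$$
Thus $f_t$ increases strictly from $f_t(0)>0$ to $f_t(\infty)=\sigma$, and step 3 is well defined.

## 4 Analysis of Adaptive Quantile Bidding

We first compute the cost of the profile $\boldsymbol Q$ in which everyone follows $Q$. We then show that a deviator cannot exhaust the others' budgets, and deduce the main theorem. The three theorems hold in the setting of Section 2.2 with no further assumption.

### 4.1 Convergence under Simultaneous Learning

**Theorem 4.1 (Convergence under Simultaneous Learning).** *Under $\boldsymbol Q$, with probability at least $1-1/T$, all budgets remain at least $4\underline k/5$ and every auction is won by the agents with the highest scores. Moreover, for every agent $i$,*
$$\Big|\frac1T\mathcal C_i^{\boldsymbol Q}-\Psi_i\Big|\le\Delta\Big(\frac1{2\sqrt T}+\frac1T\Big).$$

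The proof is in Appendix B.2. The scores are exactly independent and exponential from the first step onwards, so budgets are martingales until one of them constrains a bid. The term $1/(2\sqrt T)$ is the cost of learning one's own quantiles.

### 4.2 Control of Hitting Time under Deviation

Since $\sigma\le\underline k/10$, a follower's budget cannot constrain its bid while it is at least $\underline k/10$.

**Theorem 4.2 (Solvency).** *Let agent $i$ use any strategy in $\mathcal B$, and let all others follow $Q$. With probability at least $1-2/T$, we have $k_{j,t}\ge\underline k/10$ for all $j\ne i$ and $t\le T$.*

The proof is in Appendix B.5. Very high thresholds give curves that collect almost nothing. Low regret against these thresholds means that the deviator's accumulated expected net payments cannot become very negative. By symmetry, whatever it does gain is taken evenly from the followers, up to martingale noise.

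### 4.3 Approximate Nash Equilibrium for Every Population Size

**Theorem 4.3 (Approximate Nash Equilibrium).** *For all $N\ge2$, $M\ge1$, $\gamma\in[N-1]$ and $T\ge2$, all valuation distributions, and every agent $i$,*
$$\varepsilon_i(\boldsymbol Q)\le10\,\Delta\left(\frac{k_{i,1}}{\underline k}+\sqrt{\min\{M\gamma,N-1\}}\right)\sqrt{\frac{\log(NT)}T}.$$
*In particular, $\boldsymbol Q$ is an approximate Nash equilibrium for every fixed population and all fixed positive endowments.*

The proof, in Appendix B.6, splits valuations into the layers $\mathbf 1\{v>y\}$. The deviator's advantage on each layer is at most its excess charge at one threshold. By the regret bound, this is at most the excess charge under the curves actually played, plus $O(\sqrt{\Gamma TL})$. The deviator's budget limits the latter charge to $k_{i,1}/\sigma$.

### 4.4 Relation to Adaptive Karma Pacing

Strategy $K$ of [2] bids $\min\{\Delta v_{i,t}/P_{[\underline\mu,\overline\mu]}(\mu_{i,t}),\,k_{i,t}\}$, where the multiplier $\mu_{i,t}$ is updated by gradient steps. The next result shows that no better analysis of $K$ could cover all population sizes. The sublinear endowment is Assumption 1 of [2].

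**Proposition 4.4 (Pacing Can Be Exploited).** *Let $N=2$ and $M=\gamma=1$, with valuations uniform on $[1/2,1]$ and equal positive endowments $k=o(T)$. Fix $0<\underline\mu<\overline\mu$. For any step sizes and initial multipliers,*
$$\liminf_{T\to\infty}\max_i\varepsilon_i(\boldsymbol K)\ge\Delta/48.$$
*The profitable deviation uses only the deviator's own budget and current valuation.*

Strategy $K$ also has a regret guarantee under *stationary competition*, where the $\gamma$-th and $(\gamma+1)$-th highest competing bids form an i.i.d. sequence of pairs [2, Theorem 4.1]. We claim no such guarantee for $Q$. However, a short opening phase lets an agent keep $K$ as a fallback.

**Proposition 4.5 (Pacing as a Fallback).** *Let $M=1$, $N\ge\gamma+2$ and $n=\lceil8L\rceil<T$. There is an opening of $n$ steps, costing each participant at most $\underline k/2$ karma, after which each participant selects $Q$ or $K$, such that:*

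1. *If at least $N-1$ agents participate, all participants select $Q$ with probability at least $1-1/T$.*
2. *An agent facing stationary competition selects $K$ with probability at least $1-32/(NT)^2$.*

Both propositions are proved in Appendix C.

## 5 Discussion

*Welfare implications.* With identical distributions, $\boldsymbol Q$ is asymptotically first-best. With different distributions, allocation by quantile need not be Pareto efficient, but every agent has an individual guarantee. Take $M=1$. The function $A$ is increasing and concave with $A(0)=0$, and
$$NA(\gamma/N)=\gamma-\tfrac12\mathbb E|\mathrm{Bin}(N,\gamma/N)-\gamma|\ge\gamma-\tfrac12\sqrt\gamma.$$
Hence $S_i\ge(1-\frac1{2\sqrt\gamma})\int_0^1\min\{\theta_i(y),\gamma/N\}\,dy$. The integral is the value to agent $i$ of winning on its favorite fraction $\gamma/N$ of steps.

*Sharpness of the rate.* By Theorem 4.1, a follower can, with high probability, afford to bid $\sigma$ and win in each of the last $\lfloor8\sqrt{TL}\rfloor$ steps. Whenever $\mathbb E[v_{i,t}]>0$ we have $S_i<\mathbb E[v_{i,t}]$, so this gains order $\sqrt{T\log T}$ in total. For a fixed instance, the dependence on $T$ in Theorem 4.3 is therefore exact for $Q$. We do not know whether another strategy does better.

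*Discussion of assumptions.* As in [2], valuations are independent and the horizon is known. The followers must agree on $\underline k$ and observe prices exactly. The ratio $k_{i,1}/\underline k$ appears in the bound because $\boldsymbol Q$ gives all agents equal shares regardless of their endowments.

*Future work.* Our argument does not cover parallel auctions with agent-specific matching distributions, or those in which only the sum of the prices is observed. In the first case, compliant agents no longer break even on average. In the second, the statistic (4) is unavailable.

## A Related Work

*Learning in budgeted and karma auctions.* The closest work is [2], which adapts the large-market argument of [1]. Karma equilibria for a continuum of agents are studied in [8]. For small populations without redistribution, Fikioris et al. [9] obtain an approximate equilibrium when all valuations equal one. Fikioris, Sivan and Tardos [10] show that, under a mild distributional condition, a pacing learner holds a strategic opponent to a budgeted Stackelberg value up to $O(T^{2/3})$. That benchmark differs from the opponent's payoff under compliance, which is the one a Nash equilibrium requires.

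*Repeated allocation without money.* Forcing each agent's reports to follow a prescribed distribution is the linking idea of Jackson and Sonnenschein [12]; see [11] for artificial currencies. Yin, Agrawal and Zeevi [16] treat identical agents with an unknown distribution by monitoring individual reports. Lin et al. [13] design a mechanism in which quantile threshold strategies form an $O(\sqrt{\log T/T})$-equilibrium. Csóka [6, 7] gives prior-free mechanisms with individual utility guarantees. These works obtain their guarantees by choosing the mechanism. Here the karma auction is given, and the bidders enforce the linking constraints themselves from anonymous prices.

*Tools.* For $M=\gamma=1$, our curves are the symmetric equilibrium bids of a partnership auction of Cramton, Gibbons and Klemperer [5], written in terms of scores. Enforcing many linear constraints through one adaptively weighted constraint is Blackwell's approachability idea [3]. The factor $\psi$ comes from Catoni's mean estimator [4]. The ranks $q_{i,t}$ are smoothed conformal p-values, whose independence is known [15]. The opening in Proposition 4.5 is a handshake in the spirit of [14].

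## B Proofs of the Main Theorems

We use three standard inequalities.

- *Ville.* A nonnegative supermartingale started at $1$ ever reaches $x>0$ with probability at most $1/x$.
- *Azuma–Hoeffding.* A martingale started at $0$, whose increments conditionally lie in intervals of length $c$, reaches $x>0$ within $T$ steps with probability at most $\exp(-2x^2/(Tc^2))$.
- *Efron–Stein.* If $Z$ is a square-integrable function of independent variables and $Z_j$ does not depend on the $j$-th variable, then $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$.

**The overdraft game.** We analyze the game in which followers bid $f_t(u_{j,t})$ regardless of their budgets. A deviator remains subject to its own budget, and bids zero after any history that is impossible in the real game. We run both games on the same random draws. By induction on $t$, they coincide on the event that all followers' budgets in the overdraft game remain at least $\sigma$.

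Unless stated otherwise, all quantities below refer to the overdraft game. Ties have probability zero in this game. With at most one deviator, every price is below $\sigma$, so all net payments lie in $[-\sigma,\sigma]$.

### B.1 Distribution of the Scores

**Lemma B.1.** *The scores of the followers are independent $\mathrm{Exp}(1)$ variables, across both agents and time. For every follower $j$ and every $y\in[0,1]$,*
$$\mathbb P[q_{j,t}<\theta_j(y),\ v_{j,t}\le y]\le\frac1{4\sqrt t}.$$

*Proof.* Independence across agents is clear, so we drop the index $j$. Condition on the multiset $\{v_1,\dots,v_t\}$ and on $(v_s,\xi_s)_{s>t}$. Then $v_t$ is a uniformly drawn element of the multiset. A value with multiplicity $n$ and with $n'$ larger elements is drawn with probability $n/t$. In that case $q_t$ is uniform on $(n'/t,(n'+n)/t)$. These intervals tile $(0,1)$, so $q_t$ is conditionally uniform. The conditioning determines $q_{t+1},\dots,q_T$, which proves independence across time.

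Let $\theta=\theta_j(y)$ and $J=\#\{s\le t:v_s>y\}\sim\mathrm{Bin}(t,\theta)$. The conditioning also determines $J$, and $v_t\le y$ implies $q_t\ge J/t$. The probability in question is therefore at most
$$\mathbb E(\theta-J/t)^+=\tfrac12\mathbb E|\theta-J/t|\le\frac1{4\sqrt t}.\qquad\square$$

### B.2 Proof of Theorem 4.1

Given all past scores and assignments, each step is symmetric by Lemma B.1. Net payments sum to zero, so each has conditional mean zero. By Azuma–Hoeffding, a given budget ever falls $\sigma\sqrt{2TL}$ below its initial value with probability at most $e^{-L}=1/(NT)$. Since $\sigma\sqrt{2TL}\le\underline k/5$, a union bound proves the first claim. It also shows that the real and overdraft games coincide with probability at least $1-1/T$.

Given its own valuations, scores and assignment, agent $i$ wins at time $t$ with probability $W_{m_{i,t}}(u_{i,t})\in[0,1]$. The events $\{v_{i,t}>y\}$ and $\{q_{i,t}<\theta_i(y)\}$ have equal probability. By Lemma B.1, each of their two set differences therefore has probability at most $1/(4\sqrt t)$. Hence
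$$\big|\mathbb E[x_{i,t}\mathbf 1\{v_{i,t}>y\}]-A(\theta_i(y))\big|\le\frac1{4\sqrt t}.$$
Integrate over $y\in[0,1]$ and sum over $t$. Passing to the real game changes the expected sum by at most $T\cdot(1/T)$. In the real game, therefore,
$$\Big|\mathbb E\sum_tv_{i,t}x_{i,t}-TS_i\Big|\le\frac{\sqrt T}2+1.\tag{6}$$
Multiplying by $\Delta/T$ gives the second claim. $\square$

### B.3 One Time Step with a Deviator

For the rest of Appendix B, agent $i$ uses a strategy in $\mathcal B$ and all others follow $Q$. Let $\mathbb E_t$ denote expectation conditional on all of agent $i$'s valuations and private randomness, and on all scores and assignments before time $t$. This information determines $f_t$, and it determines $b_{i,t}$ as a function of $m_{i,t}$. By Lemma B.1, the current assignments and the followers' current scores are independent of it.

Define the *reported score*
$$r_t=f_t^{-1}\big(P_{[f_t(0),\sigma]}(b_{i,t})\big)\in[0,\infty].$$
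We compare step $t$ with a *shadow step*, in which agent $i$ instead bids $f_t(u^\circ)$ for a fresh $u^\circ\sim\mathrm{Exp}(1)$. Shadow quantities carry the superscript $\circ$. The shadow step is symmetric, so
$$\mathbb E_t[z^\circ_{i,t}-g^\circ_t]=0,\qquad\mathbb E_tX_t^\circ(a)=0.\tag{7}$$
With $m=m_{i,t}$, define the *excess charge* at a threshold $a\in[0,\infty]$, and its average, by
$$\ell_t(a)=\mathbb E_t\big[(W_m(r_t)-W_m(a))^+-(W_m(u^\circ)-W_m(a))^+\big],\qquad\bar\ell_t=\int_0^\infty\ell_t(a)w_t(a)\,da.$$

**Lemma B.2.** *For every $t$ and every $a\in[0,\infty)$:*

1. $\mathbb E_t[z_{i,t}-g_t]\ge\sigma\bar\ell_t$;
2. $\mathbb E_tX_t(a)=\ell_t(a)$;
3. $\mathbb E_t[X_t(a)^2]\le8\Gamma$;
4. $X_t(a)\ge-Ne^{-a}$.

*Proof.* We drop the index $t$ and first condition also on $m_i=m$. Let $D\ge D'$ be the $\gamma$-th and $(\gamma+1)$-th highest scores of the followers in auction $m$, where missing scores count as zero. For $u\ge0$,
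$$\mathbb P[D\le u]=W_m(u),\qquad \mathbb P[D'\le u<D]=\mathbb P[\mathrm{Bin}(N-1,\pi_me^{-u})=\gamma].$$
Since $\frac d{dx}\mathbb P[\mathrm{Bin}(n,x)<\gamma]=-\frac\gamma x\mathbb P[\mathrm{Bin}(n,x)=\gamma]$, we obtain the key identity
$$\gamma\,\mathbb P[D'\le u<D]=W_m'(u).\tag{8}$$
Below, "const" denotes terms that do not depend on agent $i$'s bid. This includes all contributions of the other auctions.

*Part 1.* Suppose first that agent $i$ bids $f(r)$ with $r\in[0,\infty]$. It pays $f(D)$ if $0<D<r$, and nothing otherwise. The price in its auction is
$$p_m=\text{const}+\int_0^rf'(u)\mathbf 1\{D'\le u<D\}\,du.$$
By (8), then (5) and Fubini's theorem, its expected net payment is
$$\text{const}+\int_0^r\Big(f(u)-\frac{f'(u)}N\Big)W_m'(u)\,du=\text{const}+\sigma\int_0^\infty(W_m(r)-W_m(a))^+w(a)\,da.$$
A bid above $\sigma$ has the same effect as the bid $\sigma$. A bid below $f(0)$ leads to the same payment as the bid $f(0)$, and to no larger gain. The display is therefore a lower bound for an arbitrary bid with reported score $r$, and it is exact for the shadow bid. Subtract the shadow expression, average over $m$ and $u^\circ$, and use (7).

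*Part 2.* We have $U_m=P_{[D',D]}(r)$, also when scores are missing. Thus
$$(U_m-a)^+=(D'-a)^++\int_a^\infty\mathbf 1\{D'\le u<D\}\,\mathbf 1\{u<r\}\,du.$$
By (8), the conditional mean of $X(a)$ is $\text{const}+(W_m(r)-W_m(a))^+$. Again subtract the shadow expression, average, and use (7).

*Part 3.* Among $n\ge d$ independent $\mathrm{Exp}(1)$ variables, the gap between the $d$-th and $(d+1)$-th highest is exponential with rate $d$. This follows from memorylessness, and it holds for $n=d$ with the missing score counted as zero.

Apply Efron–Stein to $X^\circ(a)$ as a function of the $N$ independent pairs (assignment, score). Take $Z_j$ to be its value when agent $j$ is deleted, keeping the centering term in (4). The deletion matters only if $j$ is among the top $\gamma+1$ bidders of an auction with at least $\gamma+1$ bidders. It then changes $X^\circ(a)$ by at most $\gamma$ times the gap with $d=\gamma+1$. Given the assignments, each such auction contributes at most
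$$(\gamma+1)\cdot\gamma^2\cdot\frac2{(\gamma+1)^2}\le2\gamma$$
to the Efron–Stein sum. There are at most $\min\{M,N/(\gamma+1)\}$ such auctions, and $\gamma N/(\gamma+1)\le N-1$. With (7), this gives $\mathbb E_t[X^\circ(a)^2]\le2\Gamma$.

Moreover, $|X(a)-X^\circ(a)|\le\gamma(D-D')$. Given the assignments, the right side is either zero or $\mathrm{Exp}(1)$, so its second moment is at most $2$. Hence $\mathbb E_t[X(a)^2]\le4\Gamma+4\le8\Gamma$.

*Part 4.* The total centering term in (4) equals $\mathbb E_t[\gamma\sum_m(U_m^\circ-a)^+]$. If $U_m^\circ>0$, then $\gamma$ bidders in auction $m$ have higher scores. The centering term is therefore at most $N\,\mathbb E(u^\circ-a)^+=Ne^{-a}$. $\square$

### B.4 Regret of the Public Curve

**Lemma B.3.**

1. *With probability at least $1-1/T$, we have $\sum_{s\le t}\bar\ell_s\ge-7\sqrt{\Gamma TL}$ for all $t\le T$.*
2. *For every $a\in[0,\infty]$, we have $\mathbb E\sum_{t\le T}\ell_t(a)\le\mathbb E\sum_{t\le T}\bar\ell_t+6\sqrt{\Gamma TL}+1$.*

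*Proof.* The choice of $\eta$ gives $4\eta^2\Gamma=L/T$ and $L/\eta=2\sqrt{\Gamma TL}$. Define
$$\Phi_t=\int_0^\infty e^{-a}\prod_{s\le t}\psi(\eta X_s(a))\,da,\qquad Y_t=\Phi_t\exp\Big(-\eta\sum_{s\le t}\bar\ell_s-\frac{tL}T\Big).$$
Then $\Phi_t/\Phi_{t-1}=\int w_t(a)\psi(\eta X_t(a))\,da$. By parts 2 and 3 of Lemma B.2,
$$\mathbb E_t[\Phi_t/\Phi_{t-1}]\le1+\eta\bar\ell_t+4\eta^2\Gamma\le\exp(\eta\bar\ell_t+L/T).$$
So $Y_t$ is a positive supermartingale with $Y_0=1$.

*Part 1.* For $a\ge L$, part 4 of Lemma B.2 gives $X_s(a)\ge-1/T$. Since $\psi(x)\ge e^{\min\{x,0\}}$, restricting the integral to $a\ge L$ shows that $\Phi_t\ge e^{-L-\eta}$ always. By Ville's inequality, with probability at least $1-1/T$ we have $Y_t\le T\le e^L$ for all $t$. On this event,
$$\eta\sum_{s\le t}\bar\ell_s=\log\Phi_t-\log Y_t-\frac{tL}T\ge-3L-\eta.$$
Dividing by $\eta$ gives the lower bound $-6\sqrt{\Gamma TL}-1\ge-7\sqrt{\Gamma TL}$.

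*Part 2.* Choose an interval $I\subset[0,1]$ of length $e^{-L}$ that contains $e^{-a}$. Let $\rho$ be the probability measure with density $e^{L-a'}$ on $\{a'\ge0:e^{-a'}\in I\}$. Since $\psi(x)\psi(-x)=1+x^4/4\ge1$, we have
$$\log\psi(x)\ge-\log\psi(-x)\ge x-x^2/2.$$
Restricting the integral that defines $\Phi_T$ and applying Jensen's inequality gives
$$\log\Phi_T\ge-L+\int\sum_t\Big(\eta X_t(a')-\frac{\eta^2}2X_t(a')^2\Big)\rho(da').$$
By parts 2 and 3 of Lemma B.2,
$$\mathbb E\log\Phi_T\ge-2L+\eta\int\mathbb E\sum_t\ell_t(a')\,\rho(da').$$
On the other hand, $\mathbb E\log Y_T\le\log\mathbb EY_T\le0$, so $\mathbb E\log\Phi_T\le\eta\,\mathbb E\sum_t\bar\ell_t+L$. Together these give
$$\int\mathbb E\sum_t\ell_t(a')\,\rho(da')\le\mathbb E\sum_t\bar\ell_t+6\sqrt{\Gamma TL}.$$
When $a$ is replaced by $a'$, the two positive parts in $\ell_t$ move in the same direction. Each moves by at most $|W_m(a)-W_m(a')|\le N|e^{-a}-e^{-a'}|$, where the last bound is a union bound on some opponent's score lying between $a$ and $a'$. Hence $|\ell_t(a)-\ell_t(a')|\le1/T$ on the support of $\rho$, and the claim follows. $\square$

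### B.5 Proof of Theorem 4.2

The followers use the same curve, and their current scores and assignments are conditionally i.i.d. Their conditional expected net payments are therefore equal. By conservation of karma and part 1 of Lemma B.2, for $j\ne i$,
$$\mathbb E_t[z_{j,t}-g_t]=-\frac{\mathbb E_t[z_{i,t}-g_t]}{N-1}\le-\frac{\sigma\bar\ell_t}{N-1}.$$
By Azuma–Hoeffding and a union bound, with probability at least $1-1/T$, no follower's accumulated net payments ever exceed the sum of their conditional means by more than $\sigma\sqrt{2TL}$. Intersect this event with the event in part 1 of Lemma B.3. With probability at least $1-2/T$, for all $j\ne i$ and all $t$,
$$k_{j,1}-k_{j,t}\le\sigma\sqrt{2TL}+\frac{7\sigma\sqrt{\Gamma TL}}{N-1}\le9\sigma\sqrt{TL}=\frac9{10}\,\underline k,$$
where we used $\sqrt\Gamma\le N-1$. On this event all followers hold at least $\underline k/10\ge\sigma$, so the real and overdraft games coincide. $\square$

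### B.6 Proof of Theorem 4.3

The budget constraint (1) and part 1 of Lemma B.2 give $\mathbb E\sum_t\bar\ell_t\le k_{i,1}/\sigma$. By part 2 of Lemma B.3,
$$\mathbb E\sum_t\ell_t(a)\le\frac{k_{i,1}}\sigma+6\sqrt{\Gamma TL}+1\qquad\text{for all }a\in[0,\infty].\tag{9}$$

Fix $y\in[0,1]$, and put $\theta=\theta_i(y)$ and $a=-\log\theta$. Given the information in $\mathbb E_t$ and the assignment $m=m_{i,t}$, the deviator wins with probability $W_m(r_t)$. Pointwise,
$$\mathbf 1\{v_{i,t}>y\}\,W_m(r_t)\le(W_m(r_t)-W_m(a))^++\mathbf 1\{v_{i,t}>y\}\,W_m(a).$$
Take expectations. The assignment is independent of $v_{i,t}$, the function $W_m$ is nondecreasing, and $\mathbb P[u^\circ>a]=\theta$. Therefore
$$\begin{aligned}\mathbb E[x_{i,t}\mathbf 1\{v_{i,t}>y\}]&\le\mathbb E\,\ell_t(a)+\mathbb E\big[(W_m(u^\circ)-W_m(a))^++\theta W_m(a)\big]\\&=\mathbb E\,\ell_t(a)+\mathbb E\big[W_m(u^\circ)\mathbf 1\{u^\circ>a\}\big]\\&=\mathbb E\,\ell_t(a)+A(\theta).\end{aligned}$$
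Sum over $t$, apply (9), and integrate over $y$. By Appendix B.5, passing to the real game adds at most $T\cdot(2/T)$. Every deviation in the real game thus satisfies
$$\mathbb E\sum_tv_{i,t}x_{i,t}\le TS_i+\frac{k_{i,1}}\sigma+6\sqrt{\Gamma TL}+3.$$
Comparing with (6) and substituting the value of $\sigma$, we obtain
$$\frac T\Delta\,\varepsilon_i(\boldsymbol Q)\le10\frac{k_{i,1}}{\underline k}\sqrt{TL}+6\sqrt{\Gamma TL}+\frac{\sqrt T}2+4.$$
Finally, $\sqrt T/2+4\le3\sqrt{TL}$, because $L\ge1$ and $\sqrt{TL}\ge1.6$. Since $\Gamma\ge1$, the right side is at most $10(k_{i,1}/\underline k+\sqrt\Gamma)\sqrt{TL}$. $\square$

## C Proofs of the Supplementary Results

### C.1 Proof of Proposition 4.4

The larger of the two valuations has mean $5/6$. Under $\boldsymbol K$, some agent, say agent 1, therefore has $\mathbb E\sum_tv_{1,t}x_{1,t}\le5T/12$.

Agent 1 knows its opponent's budget $h_t=2k-k_{1,t}$. Let $c=\min\{k,\Delta/(2\overline\mu)\}$. Whatever its multiplier, agent 2 bids at least $\min\{h_t,c\}$, and it bids exactly $h_t$ when $h_t\le c$. Agent 1 deviates as follows.

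- If $h_t\le2c/3$ and $v_{1,t}>3/4$, it bids $c$. It wins at price $h_t$, so $h_{t+1}=1.5\,h_t\le c$.
- Otherwise it bids $0.9\min\{h_t,c\}$. It loses and sets the price, so $h_{t+1}=h_t-0.45\min\{h_t,c\}$.

Throughout we have $0<h_t\le k$, so $k_{1,t}\ge k\ge c$ and these bids are feasible. From time $t_0=1+\lceil k/(0.45c)\rceil=o(T)$ onwards, we have $h_t\le c$. The ratio $h_{t+1}/h_t$ is then $0.55$ if $v_{1,t}\le3/4$, and at most $1.5$ otherwise. Since $(\sqrt{0.55}+\sqrt{1.5})/2<0.99$, we get
$$\mathbb E\sqrt{h_t}\le0.99^{\,t-t_0}\sqrt c\qquad(t\ge t_0).$$
By Markov's inequality, the expected number of steps $t\ge t_0$ with $h_t>2c/3$ is bounded by an absolute constant. In all other steps from $t_0$ onwards, agent 1 wins whenever $v_{1,t}>3/4$. Hence
$$\mathbb E\sum_tv_{1,t}x_{1,t}\ge T\,\mathbb E[v\mathbf 1\{v>3/4\}]-o(T)=\frac{7T}{16}-o(T).$$
The claim follows from $7/16-5/12=1/48$. $\square$

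### C.2 Proof of Proposition 4.5

Fix disjoint nonempty open intervals $I_1,\dots,I_n\subset(0,\underline k/(2n))$. At step $t\le n$, each participant bids uniformly at random in $I_t$. It *confirms* the step if the price lies in $I_t$ and differs from its own bid. It selects $Q$ if it confirms at least $n/4$ steps, and $K$ otherwise. Its payments total at most $\underline k/2$.

*Part 1.* At least $N-1\ge\gamma+1$ bids lie in $I_t$ and at most one does not, so the price lies in $I_t$. Almost surely, at most one participant's bid equals the price. By symmetry, each participant confirms the step with conditional probability at least $1-1/(N-1)\ge1/2$. By Azuma–Hoeffding, it selects $K$ with probability at most $e^{-n/8}\le1/(NT)$. A union bound gives the claim.

*Part 2.* The price is either the agent's own bid or one of the two competing bids. Confirmation therefore requires one of the competing bids to lie in $I_t$. These events are independent across $t$. Their probabilities sum to at most $2$, because the intervals are disjoint and the distribution is fixed. The number $J$ of them that occur satisfies $\mathbb Ee^J\le e^{2(e-1)}<32$. Hence
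$$\mathbb P[J\ge n/4]\le32\,e^{-n/4}\le\frac{32}{(NT)^2}.\qquad\square$$
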